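# The cost of logical consistency in Boolean function computation via discrete memoryless channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Boolean function computation via channels, an $m$-bit message is sent with $n$ channel uses, and the receiver evaluates a function of its own choice. Each answer must be right with high probability, but the answers obtained from one channel output may contradict each other. We ask what it costs to forbid this. For discrete memoryless channels of capacity $C>0$ and the functions of Hamming weight at most $S\ge2$, we classify the finite sets of propositional rules that can be imposed on the answers. There are three types. In the small and medium regimes of Zhu and Frey, provided that $\log S=o(m)$, they need asymptotically $\log(mS)/C$, $\log(mS^2)/C$ and $m/C$ channel uses, with strong converses. Implication is of the second type, so the Zhu–Frey inner bound is the exact capacity for receivers that respect it. For weights $2^{\gamma m}$ on a binary symmetric channel, this remains true for all $\gamma\in(0,1)$ if and only if $C\ge2/3$. If the class is closed under negation, every rule other than a system of parity equations forces $m/C$ channel uses.

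## I. Introduction

Suppose that a pumping station reports three bits $\mathbf b=(b_1,b_2,b_3)$ over a noisy link, indicating high pressure, a leak and a hot bearing. The control room may evaluate
$$f_{\rm stop}(\mathbf b):=b_1\wedge b_2\qquad\text{or}\qquad f_{\rm warn}(\mathbf b):=b_1\vee b_3 .$$
The first condition implies the second. An operator can accept that either answer is occasionally wrong. The pair of answers "stop" and "no warning" is worse, because it describes no possible state of the station. Software that reasons from the answers may rely on such pairs never occurring.

The Boolean function computation (BFC) problem of Zhu and Frey [1], [2] allows contradictions of this kind. The transmitter holds a message $i\in\{0,1\}^m$. The receiver picks $f$ from a class and estimates $f(i)$, using a separate decoding set for each $f$. Two fixed answers rarely conflict, since each is usually correct. But the class is very large, and a typical output may produce a contradiction somewhere in it, as in the lottery paradox [3]. We study the computation capacity when the answers must obey prescribed rules of logic.

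BFC extends identification via channels [4] and Ahlswede's $K$-identification [5]. For functions of Hamming weight at most $S$, with $\log S$ at most a fixed fraction of $m$ smaller than one, [2] shows that $mS^2\le2^{nC}$ is sufficient and $mS\le2^{nC}$ is necessary, up to factors $2^{o(n)}$. The decoder in [2] respects implication, although this is not demanded of it. So does the Reed–Solomon decoder of [6].

The closest earlier results concern noiseless channels. When false negatives are forbidden, codes correspond to cover-free families, whose ground sets must be roughly quadratic in $S$ [7], [8]. Ahlswede [5] made this connection for $K$-identification. Buhrman, Miltersen, Radhakrishnan and Venkatesh [9] made it for one-probe membership schemes, and showed that linear dependence on $S$ suffices when both kinds of error are allowed. These lower bounds do not apply to a noisy channel, where decoding sets live in a space of size $|\mathcal Y|^n$ rather than $2^{nC}$. We will see that noise can in fact defeat the quadratic bound.

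Our main contribution is to sort all rules into three types and determine what each type costs over a discrete memoryless channel.

- Rules of type I cost nothing.
- Rules of type II, such as implication, have exactly the capacity given by the inner bound of [2] for the subexponential weights of Theorem 1. For exponential weights the same holds if the channel is not too noisy (Theorem 2). Theorem 3 locates the noise threshold for the binary symmetric channel (BSC).
- Rules of type III, such as "from $f$ and $g$ infer $f\wedge g$", force the receiver to decode the message.

Theorem 4 gives the classification when negations are added to the class. The main technical step is a strong converse for cover-free codes over noisy channels, with arbitrary stochastic encoders.

Logarithms are to base $2$, $H_2$ is the binary entropy, and $[\![M]\!]:=\{1,\dots,M\}$. Boolean operations act on tuples coordinatewise.

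## II. Problem formulation, auxiliary results, and examples

Throughout, $W$ is a discrete memoryless channel with finite alphabets $\mathcal X,\mathcal Y$ and Shannon capacity $C>0$. For $2\le S\le2^m$, let
$$\mathcal F_m(\le S):=\{f:\{0,1\}^m\to\{0,1\}\ :\ |f^{-1}[1]|\le S\}.$$

**Definition 1 (BFC code [2]).** An $(n,m,\mathcal F,\lambda_1,\lambda_2)$ code assigns a distribution $Q_i$ on $\mathcal X^n$ to each message $i$ and a set $D_f\subseteq\mathcal Y^n$ to each $f\in\mathcal F$. With $P_i:=Q_iW^n$, it satisfies
$$P_i(D_f^c)\le\lambda_1\ \text{ if }f(i)=1,\qquad P_i(D_f)\le\lambda_2\ \text{ if }f(i)=0 .$$

We write $\hat f(y):=\mathbf 1_{D_f}(y)$ for the receiver's answer, and we assume that constant functions are always answered correctly.

**Definition 2 (Consistency).** A *rule* is a nonempty relation $\rho\subseteq\{0,1\}^k$. A code *obeys* $\rho$ if, for all $f_1,\dots,f_k\in\mathcal F$,
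$$(f_1(i),\dots,f_k(i))\in\rho\ \text{ for all } i\quad\Longrightarrow\quad(\hat f_1(y),\dots,\hat f_k(y))\in\rho\ \text{ for all } y. \tag{1}$$
For a finite set of rules $\Gamma$, the code is *$\Gamma$-consistent* if it obeys every rule in $\Gamma$.

If $kS<2^m$, any $k$ functions in $\mathcal F_m(\le S)$ have a common zero, so a rule without the all-zero tuple imposes nothing. **Except in Theorem 4, all rules are assumed to contain the all-zero tuple.**

Let $S(m)$ be nondecreasing and integer valued, with $2\le S(m)\le2^m$. If it is unbounded, put $S^{-1}(u):=\max\{m:S(m)\le u\}$.

**Definition 3 (Consistent computation capacity).** A rate $R$ is achievable with the rate function $L$ if, for all $\lambda_1,\lambda_2,\eta>0$ and all large $n$, there is a $\Gamma$-consistent $(n,m,\mathcal F_m(\le S(m)),\lambda_1,\lambda_2)$ code with $m\ge L(R-\eta,n)$. The supremum of the achievable rates is $C_\Gamma$.

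For $\Gamma=\emptyset$ this is the computation capacity of [2].

### A. Three types of rules

Call $\Gamma$ *closed* under a Boolean operation if applying that operation to tuples of any one rule in $\Gamma$ always gives a tuple of the same rule.

**Definition 4 (Type).** The set $\Gamma$ has *type I* if it is closed under both $\vee$ and $\oplus$, *type II* if it is closed under exactly one of them, and *type III* if it is closed under neither.

Closure under operations is the standard tool for classifying Boolean constraints [10], [11]. In the language of judgment aggregation [12], the messages are voters, and a receiver that decodes the message appoints a dictator.

Let $E_j$ be the decoding set of $\mathbf 1_{\{j\}}$, and put $E_T:=\bigcup_{j\in T}E_j$. The *union decoder* and the *parity decoder* built from sets $(E_j)$ are, respectively,
$$\hat f(y)=\bigvee_{j:\,y\in E_j}f(j)\qquad\text{and}\qquad\hat f(y)=\bigoplus_{j:\,y\in E_j}f(j).$$

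**Lemma 1 (Structure of consistent decoders).** Consider codes for $\mathcal F_m(\le S)$.

1. If $\Gamma$ has type I, every decoder is consistent.
2. If $\Gamma$ has type II and is closed under $\vee$, every union decoder is consistent. Every consistent decoder is monotone, meaning that $f\le g$ implies $D_f\subseteq D_g$.
3. If $\Gamma$ has type II and is closed under $\oplus$, the consistent decoders are exactly the parity decoders.
4. If $\Gamma$ has type III, the sets $E_j$ of a consistent decoder are pairwise disjoint.

*Proof.* Suppose that $v_i:=(f_1(i),\dots,f_k(i))\in\rho$ for all $i$. The tuple of answers of a union or parity decoder is an OR or XOR of some of the $v_i$, possibly of none. This proves sufficiency in 2 and 3.

For 1, fix $y$. The map $f\mapsto\hat f(y)$ can be written as a polynomial over $\mathrm{GF}(2)$ in the values $f(i)$, with no constant term. The tuple of answers is this polynomial evaluated at the $v_i$. It lies in $\rho$, because $\rho$ is closed under $\oplus$ and under $a\wedge b=a\oplus b\oplus(a\vee b)$.

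Now take a consistent decoder, an output $y$, and disjoint message sets $A,B$ with $|A\cup B|\le S$. For $a,b\in\{0,1\}$ put
$$f_{ab}:=a\mathbf 1_A+b\mathbf 1_B,\qquad h(a,b):=\hat f_{ab}(y).$$
For $u,v\in\rho$, the functions $f_{u_1v_1},\dots,f_{u_kv_k}$ jointly take the value $u$ on $A$, the value $v$ on $B$, and zero elsewhere. By (1), $h(u,v)\in\rho$. So $\Gamma$ is closed under $h$. Since $h(0,0)=0$, the operation $h$ is one of
$$0,\quad a,\quad b,\quad a\vee b,\quad a\oplus b,\quad a\wedge b,\quad a\wedge\neg b,\quad\neg a\wedge b .$$

In case 2, $h\ne\oplus$. The last two operations are also excluded, since $a\oplus b=(a\wedge\neg b)\vee(\neg a\wedge b)$. All the others satisfy $h(1,0)\le h(1,1)$, which is monotonicity.

In case 3, $h\ne\vee$. The last three operations are also excluded, since $a\vee b=a\oplus b\oplus(a\wedge b)=(a\wedge\neg b)\oplus b$. All the others satisfy $h(1,1)=h(1,0)\oplus h(0,1)$. Induction on the weight gives the parity decoder.

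In case 4, suppose that $y\in E_i\cap E_j$ with $i\ne j$, and take $A=\{i\}$, $B=\{j\}$. Then $h(1,0)=h(0,1)=1$, so $h$ is $\vee$ or $\oplus$, a contradiction. ∎

### B. Examples

**Example 1 (Implication and disjunction).** The rule $\{(a,b):a\le b\}$ says that a receiver which affirms $f$ must affirm every consequence of $f$ in the class. It is closed under $\vee$, but $(1,1)\oplus(0,1)=(1,0)$, so it has type II. The rule $\{(a,b,c):c=a\vee b\}$ also has type II.

**Example 2 (Exclusive or).** The rule $\{(a,b,c):c=a\oplus b\}$ is closed under $\oplus$ but not under $\vee$, so it has type II. Together with implication it forms a set of type III.

**Example 3 (Conjunction and exclusion).** The rule $\{(a,b,c):a\wedge b\le c\}$ lets the receiver combine two affirmed statements. The rule $\{(a,b):a\wedge b=0\}$ forbids it to affirm two incompatible statements. Each has type III.

## III. Main results

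**Theorem 1 (Capacity of the three types).**

- (Small weights) Suppose that $\log S(m)/\log m\to a\in[0,\infty)$. With $L(R,n)=2^{nR}$,
$$C_\Gamma=\frac{C}{1+a}\ \text{ for type I},\qquad C_\Gamma=\frac{C}{1+2a}\ \text{ for type II}.$$
- (Medium, subexponential weights) Suppose that $\log S(m)/\log m\to\infty$ and $\log S(m)/m\to0$. With $L(R,n)=S^{-1}(2^{nR})$,
$$C_\Gamma=C\ \text{ for type I},\qquad C_\Gamma=\frac C2\ \text{ for type II}.$$
- For type III and every $S(m)\ge2$, we have $C_\Gamma=C$ with $L(R,n)=nR$.

**Theorem 2 (Exponential weights).** Suppose that $\log S(m)/m\to\gamma\in(0,1)$. Let $L(R,n)=nR$ and $q:=\max\{|\mathcal X|,|\mathcal Y|\}$. For type I, $C_\Gamma=C/\gamma$. For type II,
$$\max\Big\{C,\frac C{2\gamma}\Big\}\ \le\ C_\Gamma\ \le\ \max\Big\{C,\frac C{2\gamma},\frac{\log q}{1+\gamma}\Big\}. \tag{2}$$
The bounds coincide if $C\ge\frac{2\gamma}{1+\gamma}\log q$. They coincide for every $\gamma$ if $C\ge\frac23\log q$.

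The third term in (2) cannot be dropped. On the BSC it gives the exact point at which noise starts to help.

**Theorem 3 (Threshold for the BSC).** In the setting of Theorem 2, let $\Gamma$ have type II and let $W$ be a BSC with crossover probability $p\in(0,1/2)$.

- For $\gamma\le1/2$, we have $C_\Gamma=C/(2\gamma)$ if and only if $C\ge2\gamma/(1+\gamma)$.
- The lower bound in (2) is the capacity for all $\gamma$ if and only if $C\ge2/3$.
- For fixed $\gamma$, the ratio of $C_\Gamma$ to the unconstrained capacity $C/\gamma$ tends to $1$ as $p\to1/2$.

Without rules, negations can be added to the class at no cost, by complementing the decoding sets [2, Lemma 1]. With rules this is no longer so.

**Theorem 4 (Adding negations).** Replace $\mathcal F_m(\le S)$ by $\{f,\,1-f:f\in\mathcal F_m(\le S)\}$, and let $\Gamma$ be any finite set of rules. Theorems 1–3 hold with the types redefined as follows.

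- Type I: every rule is the solution set of a system of affine equations over $\mathrm{GF}(2)$, each involving at most two variables.
- Type II: every rule is an affine subspace, but $\Gamma$ is not of type I.
- Type III: some rule is not an affine subspace.

For example, take $S=2$ and require implication to be respected. The message length can be exponential in $n$ without negations, but only linear with them.

Theorems 1 and 2 follow from the next two results, which concern $\Gamma$-consistent $(n,m,\mathcal F_m(\le S),\lambda_1,\lambda_2)$ codes.

**Theorem 5 (Achievability).** Fix $\lambda_1,\lambda_2,\eta>0$. For all large $n$, such a code exists in each of the following cases:

- (a) $m\le n(C-\eta)$;
- (b) $\Gamma$ has type II and $mS^2\le2^{n(C-\eta)}$;
- (c) $\Gamma$ has type I and $mS\le2^{n(C-\eta)}$.

**Theorem 6 (Strong converse).** Fix $\delta>0$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. For $n\ge n_0(W,\lambda_1,\lambda_2,\delta)$, every such code satisfies the following.

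- (a) If $\Gamma$ has type III, then $m\le n(C+\delta)$.
- (b) If $\Gamma$ has type II and $m\ge2n\log|\mathcal X|$, then $mS^2\le2^{n(C+\delta)}$.
- (c) If $\Gamma$ has type II, $m\ge n(C+\delta)$ and $S\ge2^{n(C/2+\delta)}$, then $2^mS\le q^n2^{n\delta}$.

Table I lists the resulting message lengths.

| Weight $S(m)$ | Type I | Type II | Type III |
|---|---|---|---|
| constant $\ge2$ | $2^{Cn}$ | $2^{Cn}$ | $Cn$ |
| $m^a$ | $2^{Cn/(1+a)}$ | $2^{Cn/(1+2a)}$ | $Cn$ |
| $2^{m^{1/b}}$, $b>1$ | $(Cn)^b$ | $(Cn/2)^b$ | $Cn$ |
| $2^{m/\log m}$ | $Cn\log n$ | $\frac C2n\log n$ | $Cn$ |
| $2^{\gamma m}$, $0<\gamma<1$ | $Cn/\gamma$ | $\max\{C,\frac C{2\gamma}\}n$, if $C\ge\frac23\log q$ | $Cn$ |

*Table I. The largest $m$ for $\mathcal F_m(\le S(m))$, up to replacing $C$ by $C+o(1)$.*

Several comments are in order.

- The type I values serve as a baseline. They follow directly from the scheme of [9] and the converse of [2]. For union decoders, Theorem 5(b) is the inner bound of [2], [5]. The new results are the classifications, the type II converses and the BSC threshold.
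- Consistency need not be demanded on every output. Suppose that, under each message, the outputs on which some rule fails have probability at most $\alpha$. Answering $0$ to every function on those outputs gives a consistent code with errors $\lambda_1+\alpha$ and $\lambda_2$. Hence Theorem 6 still holds for fixed $\alpha<1-\lambda_1-\lambda_2$. The same repair shows that our convention on constant functions does not affect the capacities.
- For type II and exponential weights, we do not determine the exact capacity when the third term in (2) is strictly the largest.

### A. Proof of Theorems 1 and 2

The type III claim follows from Theorems 5(a) and 6(a). Put $\nu=1$ for type I and $\nu=2$ for type II. By Theorem 5, the condition $\log(mS^\nu)\le n(C-\eta)$ is sufficient. For the converses we use
$$\log(mS^\nu)\le n(C+\delta). \tag{3}$$
For $\nu=2$, this is Theorem 6(b), which applies whenever $m/n\to\infty$. For $\nu=1$, it is [2, Theorem 3]. That theorem gives (3) for all large $m,n$, without any consistency assumption, provided that $\lambda_1+\lambda_2<1$ and $S(m)\le c2^{\gamma'm}$ for some constants $c$ and $\gamma'<1$.

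**Small weights.** Here $\log(mS^\nu)=(1+\nu a+o(1))\log m$. Thus $m=\lceil2^{nR}\rceil$ is attainable when $R<C/(1+\nu a)$. Conversely, $m\ge2^{nR}$ with $R>0$ implies $m/n\to\infty$, and (3) gives $R\le C/(1+\nu a)$.

**Medium, subexponential weights.** Here $\log(mS^\nu)=(\nu+o(1))\log S(m)$. Thus $m=S^{-1}(2^{nR})$ is attainable when $R<C/\nu$.

Conversely, let $0<R<C_\Gamma$, and consider the blocklengths $n=\lceil\log S(m_0)/R\rceil$ as $m_0\to\infty$. There are codes with $m\ge S^{-1}(2^{nR})\ge m_0$, and therefore $\log S(m)\ge(n-1)R$. Since $\log S(m)=o(m)$, we have $m/n\to\infty$. Now (3) gives $R\le C/\nu$.

**Exponential weights.** Here $\log(mS^\nu)=(\nu\gamma+o(1))m$. This gives the type I capacity and, together with Theorem 5(a), the lower bound in (2).

For the upper bound, suppose that $\max\{C,C/(2\gamma)\}<R<C_\Gamma$. For small $\delta$ and large $n$, codes with $m\ge nR$ satisfy the hypotheses of Theorem 6(c). Hence $(1+\gamma)R\le\log q$.

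Finally, let $C\ge\frac23\log q$. Then $\log q/(1+\gamma)$ is at most $C/(2\gamma)$ for $\gamma\le1/2$, and at most $C$ for $\gamma\ge1/2$. ∎

Theorems 3 and 4 are proved in the Appendix.

## IV. Proof of Theorem 5 and Theorem 6

### A. Proof of achievability

**Lemma 2 (Error probability).** Suppose that $P_i(E_i^c)\le\epsilon$ and $P_i(E_T)\le\epsilon$ whenever $i\notin T$ and $|T|\le S$. Then the union and parity decoders both have error probabilities at most $2\epsilon$.

*Proof.* Put $T=f^{-1}[1]\setminus\{i\}$. Both decoders answer $f(i)$ on $E_i\setminus E_T$. ∎

*Proof of Theorem 5.* **(a)** Use a transmission code, form an estimate $\hat\imath(y)$ of the message, and answer $f(\hat\imath(y))$. This decoder obeys every rule.

**(b)** We use the usual tagging construction. Fix $\epsilon\in(0,1)$ and put $s=\lceil S/\epsilon\rceil$. Give each message an independent, uniformly random map $g_i:[\![2ms]\!]\to[\![6s]\!]$. Two maps agree at $2m$ or more points with probability at most
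$$\binom{2ms}{2m}(6s)^{-2m}\le(e/6)^{2m}<2^{-2m}.$$
So the maps can be chosen such that any two agree at fewer than $2m$ points.

The transmitter draws $z$ uniformly and sends $(z,g_i(z))$ with a transmission code of maximal error $\epsilon$. Such a code exists for large $n$, since there are only $12ms^2\le48mS^2/\epsilon^2$ pairs. Let $E_j$ consist of the outputs decoded to a pair of the form $(z,g_j(z))$. Then
$$P_i(E_i^c)\le\epsilon,\qquad P_i(E_T)\le\epsilon+S/s\le2\epsilon\quad(i\notin T,\ |T|\le S).$$
Lemmas 1 and 2 complete the proof.

**(c)** We use the following result of [9]. For $0<\epsilon\le1/4$, subsets of size at most $S$ of a universe of size $2^m$ can be stored in $O(mS/\epsilon^2)$ bits so that every membership query is answered with error at most $\epsilon$ by reading one bit. The location of that bit depends only on the query and on random coins.

The transmitter runs the query algorithm on $i$. Using a transmission code, it sends the location and the answers that the algorithm would give for the two possible bit values. The receiver looks up this location in the stored form of $f^{-1}[1]$, and always answers $0$ if $f$ is zero. The code is consistent by Lemma 1. ∎

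### B. Proof of the converse

Put $\beta:=1-\lambda_1-\lambda_2$ and $M:=2^{n(C+\delta/2)}$. Let $\mu_1$ be the capacity-achieving output distribution, let $\mu:=\mu_1^{\otimes n}$, and define
$$V(y|x):=\min\{W^n(y|x),\,M\mu(y)\}.$$
Every input letter $a$ satisfies $D(W(\cdot|a)\|\mu_1)\le C$. Chebyshev's inequality therefore gives a sequence $\epsilon_n\to0$ such that $\sum_yV(y|x)\ge1-\epsilon_n$ for all $x\in\mathcal X^n$. In particular,
$$P_i(B)\le M\mu(B)+\epsilon_n\qquad\text{for all }i\text{ and all }B\subseteq\mathcal Y^n. \tag{4}$$
We take $n$ so large that $\epsilon_n\le\beta/4$.

*Proof of Theorem 6(a).* By Lemma 1 the sets $E_i$ are disjoint, so some $i$ has $\mu(E_i)\le2^{-m}$. Then (4) gives $\beta\le M2^{-m}+\beta/4$, and the claim follows. ∎

For type II we need three lemmas. The first says that no set $E_i$ can be nearly covered by fewer than $S$ others.

**Lemma 3 (Cover-free property).** If $\Gamma$ has type II, every consistent code satisfies
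$$P_i(E_i\setminus E_T)\ge\beta\qquad\text{whenever }i\notin T\text{ and }|T|<S .$$

*Proof.* By Lemma 1 the decoder is monotone or a parity decoder. In the first case $E_T\subseteq D_{\mathbf 1_T}$, so $P_i(E_T)\le\lambda_2$, while $P_i(E_i)\ge1-\lambda_1$.

In the second case, let $U$ be a uniformly random subset of $T$, and put $f=\mathbf 1_U$ and $g=\mathbf 1_{U\cup\{i\}}$. If $y\in E_T$, both $\hat f(y)$ and $\hat g(y)$ are uniform bits. If $y\notin E_T$, then $\hat g(y)-\hat f(y)=\mathbf 1_{E_i}(y)$. Hence
$$P_i(E_i\setminus E_T)=\mathbb E\big[P_i(D_g)-P_i(D_f)\big]\ge\beta .\qquad∎$$

The next lemma shows that this property survives when the encoder is replaced by about $M/S$ sampled codewords, even if $T$ is chosen after seeing the sample. Sampling codewords is the resolvability method of Han and Verdú [13], which ordinarily needs about $M$ of them. The saving of a factor $S$ supplies one of the two factors $S$ in the converse.

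**Lemma 4 (Sampling).** Consider a code with the property in Lemma 3. Let $I$ be a uniform message. Given $I$, let $X^{(1)},\dots,X^{(d)}$ be i.i.d. with law $Q_I$, where $d\ge32M/(\beta^2S)$. Let $T$ be any random message set, jointly distributed with these variables, such that $I\notin T$ and $|T|\le S/2$. Then
$$\frac1d\sum_{s=1}^d\mathbb E\,W^n\big(E_I\setminus E_T\,\big|\,X^{(s)}\big)\ge\frac\beta2 . \tag{5}$$

*Proof.* Given $I$, and independently of the other variables, choose a uniformly random set $T_0$ of $\lceil S/2\rceil-1$ messages different from $I$. Put $B:=E_I\setminus E_{T_0}$.

Given $U:=T_0\cup\{I\}$, the message $I$ is uniform on $U$. The sets $E_j\setminus E_{U\setminus\{j\}}$ for $j\in U$ are disjoint. Therefore
$$\mathbb E\,\mu(B)\le2/S .$$

Define two measures on $\mathcal Y^n$ by
$$v(y):=\sum_xQ_I(x)V(y|x),\qquad\tilde v(y):=\frac1d\sum_sV(y|X^{(s)}).$$
Since $|T_0\cup T|<S$, Lemma 3 gives $v(B\setminus E_T)\ge\beta-\epsilon_n\ge3\beta/4$. So, for every outcome,
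$$\frac1d\sum_sW^n(E_I\setminus E_T|X^{(s)})\ \ge\ \tilde v(B\setminus E_T)\ \ge\ \frac{3\beta}4-\sum_{y\in B}|\tilde v(y)-v(y)| .$$

The last sum does not involve $T$. Given $(I,T_0)$, the variable $\tilde v(y)$ has mean $v(y)$ and variance at most $M\mu(y)v(y)/d$. The Cauchy–Schwarz and Jensen inequalities now give
$$\mathbb E\sum_{y\in B}|\tilde v(y)-v(y)|\le\mathbb E\sqrt{\frac{M\mu(B)}d}\le\sqrt{\frac{2M}{Sd}}\le\frac\beta4 .\qquad∎$$

To contradict (5), we build $T$ from messages that could have produced the same observations as $I$.

**Lemma 5 (Impostors).** Let $I\to Z\to Y$ be a Markov chain, with $Y\in\mathcal Y^n$. Given $(I,Z,Y)$, draw $J_1,\dots,J_r$ independently from $\Pr(I=\cdot\mid Z)$, and call them *impostors for $Z$*. Then
$$\Pr\big(Y\in E_I\setminus E_{\{J_1,\dots,J_r\}}\big)\le\frac1{r+1}.$$

*Proof.* Put $J_0:=I$. Given $(Z,Y)$, the variables $J_0,\dots,J_r$ are i.i.d. The $r+1$ events "$l$ is the only index with $Y\in E_{J_l}$" are therefore equally likely, and they are disjoint. ∎

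The proof of (b) splits the sample into blocks, as in the classical argument for cover-free families [8].

*Proof of Theorem 6(b).* Put $r:=\lceil8/\beta\rceil$.

Suppose first that $S<4r$. The pairs $(Q_i,E_i)$ form an identification code with $2^m$ messages. The strong converse for identification ([14]; see [2, Theorem 4]) says that, for $\lambda_1+\lambda_2<1$ and large $n$, such a code has $m\le M$. Thus $mS^2\le16r^2M$, which suffices.

Now let $S\ge4r$, and put
$$t:=\Big\lfloor\frac m{2n\log|\mathcal X|}\Big\rfloor\ge\frac m{4n\log|\mathcal X|},\qquad u:=\Big\lfloor\frac S{2r}\Big\rfloor\ge\frac S{4r},\qquad d:=ut .$$
Split the sample $X^{(1)},\dots,X^{(d)}$ into $u$ blocks of $t$ codewords, and draw $r$ impostors for each block. Let $T$ be the set of all impostors other than $I$. Then $|T|\le ur\le S/2$.

A block $Z$ takes at most $|\mathcal X|^{nt}\le2^{m/2}$ values. An impostor $J$ for $Z$ therefore satisfies
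$$\Pr(J=I)=\sum_{z,i}\Pr(I=i,Z=z)\Pr(I=i\mid Z=z)\le2^{-m}\cdot2^{m/2}.$$

Let $Y$ be a fresh channel output for a codeword $X^{(s)}$ in the block $Z$, so that $I\to Z\to Y$ is a Markov chain. Unless one of them equals $I$, all impostors for $Z$ belong to $T$. By Lemma 5,
$$\Pr(Y\in E_I\setminus E_T)\le r2^{-m/2}+\frac1{r+1}<\frac\beta2$$
for large $n$. Thus (5) fails, and Lemma 4 implies $ut<32M/(\beta^2S)$. Consequently
$$mS^2\le\frac{512\,r\,n\log|\mathcal X|}{\beta^2}\,M\le2^{n(C+\delta)}$$
for large $n$. ∎

When $m$ is only linear in $n$, a single codeword may reveal the message, and its impostors are then useless. For (c) we add the channel noise one letter at a time, and draw impostors at the first moment when the message is no longer revealed.

*Proof of Theorem 6(c).* Suppose that $2^mS>q^n2^{n\delta}$. All limits below are uniform over the codes satisfying the hypotheses.

**Ownership.** Let $I$ be a uniform message, $X$ its codeword and $Y$ the output. For $0\le\ell\le n$ put
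$$Z_\ell:=(X_1,\dots,X_\ell,Y_{\ell+1},\dots,Y_n).$$
Each $Z_\ell$ takes at most $q^n$ values. Since the channel is memoryless, $I\to Z_\ell\to Y$ is a Markov chain.

Say that $i$ *owns* the pair $(\ell,z)$ if $\Pr(Z_\ell=z)>0$ and $\Pr(I=i\mid Z_\ell=z)>n^{-3}$. A pair has at most $n^3$ owners.

Let $N_i$ consist of the pairs $(\ell-1,z')$ obtained from some pair $(\ell,z)$ owned by $i$, with $\ell\ge1$, by replacing the $\ell$-th letter of $z$ with an output letter. Counting owners gives
$$\mathbb E|N_I|\le q\,n^3(n+1)q^n2^{-m}\le q\,n^3(n+1)2^{-n\delta}S . \tag{6}$$

**Construction of $T$.** Take a sample as in Lemma 4, with $d:=\lceil32M/(\beta^2S)\rceil$. Since $S^2\ge2^{n(C+2\delta)}$, the ratio $d/S$ is exponentially small.

For every pair $(\ell,z)$ of positive probability, draw a list $\Lambda(\ell,z)$ of $n^2$ independent messages from $\Pr(I=\cdot\mid Z_\ell=z)$, independently of everything else. Other pairs receive empty lists. Let $T'$ be the union of the lists of the pairs in
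$$N_I\cup\{(n,X^{(1)}),\dots,(n,X^{(d)})\},$$
with $I$ removed. Put $T:=T'$ if $|T'|\le S/2$, and $T:=\emptyset$ otherwise. By (6) and Markov's inequality,
$$\Pr(T\ne T')\le\frac{2n^2(\mathbb E|N_I|+d)}S\to0 .$$

**Covering.** Fix $s$, take $X=X^{(s)}$, and let $Y$ be a fresh output for $X$. We bound three further events.

1. The sets $B_i:=\{y:i\text{ owns }(0,y)\}$ satisfy $\sum_i\mu(B_i)\le n^3$. By (4), the message $I$ owns $(0,Z_0)$ with probability at most $Mn^32^{-m}+\epsilon_n$. This tends to zero because $m\ge n(C+\delta)$.

2. Outside the first event, let $\ell^*$ be the largest $\ell$ such that $I$ does not own $(\ell,Z_\ell)$. Either $\ell^*=n$ or $(\ell^*,Z_{\ell^*})\in N_I$. In both cases $\Lambda(\ell^*,Z_{\ell^*})\setminus\{I\}\subseteq T'$. The lists are independent of $(I,X,Y)$, so this list contains $I$ with probability at most $n^2\cdot n^{-3}$.

3. By Lemma 5 and a union bound, the probability that $Y\in E_I\setminus E_{\Lambda(\ell,Z_\ell)}$ for some $\ell$ is at most $(n+1)/(n^2+1)$.

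If $T=T'$ and none of these events occurs, then $\Lambda(\ell^*,Z_{\ell^*})\subseteq T$, and hence $Y\notin E_I\setminus E_T$. So the left side of (5) tends to zero, contradicting Lemma 4. ∎

## Appendix

### A. Proof of Theorem 3

The construction uses well-separated codewords whose decoding balls overlap, as in deterministic identification over the BSC (see [15] for $K$-identification). We combine this idea with a stochastic encoder.

**Proposition 1.** In the setting of Theorem 3, let $\theta\in(0,1/2)$ and $\phi:=2\theta^2(1-2p)^2\log e$. Then
$$C_\Gamma\ge\min\Big\{1-H_2(\theta)-\frac{C-\phi}2,\ \frac{C+\phi}{2\gamma}\Big\}. \tag{7}$$

*Proof.* Pinsker's inequality gives $C\ge\frac12(1-2p)^2\log e>\phi$. Let $R>0$ be smaller than the right side of (7). For $0<\xi<\theta(1-2p)$ put
$$C':=1-H_2(p+\xi),\qquad\phi':=2\big(\theta(1-2p)-\xi\big)^2\log e .$$
Choose $\xi$ so small that $\phi'<C'$ and $R$ stays below the right side of (7) with $C',\phi'$ in place of $C,\phi$. Set
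$$m:=\lfloor nR\rfloor\le n,\qquad d:=\lfloor2^{n(C'-\phi')/2}\rfloor,\qquad b:=2^{-n\phi'}.$$

Let $B(x)$ be the Hamming ball of radius $n(p+\xi)$ about $x$. Define $g(x,x'):=W^n(B(x')|x)$ if $x$ and $x'$ have distance at least $\theta n$, and $g(x,x'):=0$ otherwise.

In the first case, the distance from the output to $x'$ is a sum of independent bits with mean at least $n(p+\theta(1-2p))$. So $g\le b$ by Hoeffding's inequality. Moreover, the average of $g$ over either argument is at most
$$2^{-n}|B(x)|\le2^{-nC'}\le b/d^2 .$$

We use the following Chernoff bound. If independent variables $U_l\in[0,c]$ have total mean at most $c$, then
$$\Pr\Big(\sum_lU_l\ge3nc\Big)\le e\,2^{-3n}. \tag{8}$$
Indeed, $2^u\le1+u$ on $[0,1]$, so $\mathbb E\,2^{\sum_lU_l/c}\le e$.

Draw independent uniform words $x_{i,a}\in\{0,1\}^n$ for all messages $i$ and all $a\in[\![d]\!]$. With probability tending to one, the following three properties hold.

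1. For all $i$ and $x$, we have $G_i(x):=\sum_ag(x_{i,a},x)\le3nb$. This follows from (8) with $c=b$ and a union bound over at most $2^{2n}$ pairs.

2. For all $i\ne j$, we have $\sum_aG_i(x_{j,a})\le9n^2b$. To see this, condition on words of message $i$ satisfying property 1. Apply (8) with $c=3nb$, and take another union bound.

3. Every message has at least $d/2$ *good* words, meaning words at distance at least $\theta n$ from all words of other messages. Given those other words, the words of $i$ fail independently, each with probability at most $2^md\,2^{-n(1-H_2(\theta))}$. This is below $1/16$ for large $n$. So half of them fail with probability at most $2^d16^{-d/2}=2^{-d}$, and $2^m2^{-d}\to0$.

Fix such words. Let $Q_i$ be uniform on the good words of $i$, counted with multiplicity, and let $E_i$ be the union of their balls. Then $P_i(E_i^c)\to0$ uniformly in $i$. For $j\ne i$,
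$$P_i(E_j)\le\frac{18n^2b}d=2^{-n(C'+\phi')/2+o(n)}.$$
Since $S(m)=2^{n\gamma R+o(n)}$ and $\gamma R<(C'+\phi')/2$, a union bound gives $P_i(E_T)\to0$ uniformly over $i\notin T$ and $|T|\le S$. Lemmas 1 and 2 show that $R$ is achievable. ∎

*Proof of Theorem 3.* Let $\gamma\le1/2$. If $C\ge2\gamma/(1+\gamma)$, then (2) with $q=2$ gives $C_\Gamma=C/(2\gamma)$. Otherwise $1-C/2>C/(2\gamma)$, so both terms in (7) exceed $C/(2\gamma)$ for small $\theta>0$. This proves the first claim.

The second claim follows from Theorem 2 and the first claim with $\gamma=1/2$.

For the third, fix $\theta$ and let $p\to1/2$. Then $C\to0$ and $\phi/C\to4\theta^2$, so the second term in (7) is eventually the smaller. Hence
$$\liminf_{p\to1/2}\frac{\gamma C_\Gamma}C\ge\frac{1+4\theta^2}2 .$$
Let $\theta\to1/2$, and use $C_\Gamma\le C_\emptyset=C/\gamma$. ∎

### B. Proof of Theorem 4

**Achievability.** Decoding the message obeys every rule, which covers type III. For types I and II, the weights considered satisfy $S=o(2^m)$. Extend a code for $\mathcal F_m(\le S)$ by $D_{1-f}:=D_f^c$. Its errors are at most $\max\{\lambda_1,\lambda_2\}$, and it obeys all affine equations in at most two variables. This covers type I.

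For type II, extend a parity decoder in this way. Suppose that $v_j:=(f_1(j),\dots,f_k(j))\in\rho$ for all $j$, and let $\tau$ be the tuple of majority values of $f_1,\dots,f_k$. Once $kS<2^m$, some $v_j$ equals $\tau$, so $\tau\in\rho$. The tuple of answers is
$$\tau\oplus\bigoplus_{j:\,y\in E_j}(v_j\oplus\tau),$$
which lies in the affine space $\rho$.

**Converse.** For type I, restrict the code to $\mathcal F_m(\le S)$. For the other types, fix $y$ and disjoint sets $A,B$ with $|A\cup B|\le S$. Let $h(a,b,c)$ be the answer at $y$ to the function that equals $a$ on $A$, $b$ on $B$ and $c$ elsewhere. As in Lemma 1, $\Gamma$ is closed under $h$. Also $h(0,0,0)=0$ and $h(1,1,1)=1$.

*Type II.* The equations valid on an affine space are spanned by those with minimal nonempty support. So some rule has an equation of minimal support that involves at least three variables. The projection of the rule onto these variables is defined by this equation alone, say with right side $\sigma$. This projection is closed under $h$.

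Give the variables of the equation the values $w$, $w'$, $w\oplus w'\oplus(\sigma,\sigma,\sigma)$ and $0,\dots,0$ in $\{0,1\}^3$. Closure yields
$$h(w)\oplus h(w')\oplus h\big(w\oplus w'\oplus(\sigma,\sigma,\sigma)\big)=\sigma\qquad\text{for all }w,w' .$$
Thus $h(w)\oplus h(w')$ depends only on $w\oplus w'$. Since $h(0,0,0)=0$, the map $h$ is linear. The decoder restricted to $\mathcal F_m(\le S)$ is therefore a parity decoder, and Theorem 6(b) and (c) apply.

*Type III.* Put $E_i':=E_i\setminus D_{1-\mathbf 1_{\{i\}}}$, so that $P_i(E_i')\ge\beta$. It suffices to show that these sets are disjoint, since the proof of Theorem 6(a) then applies to them.

Suppose that $y\in E_i'\cap E_j'$ with $i\ne j$, and take $A=\{i\}$, $B=\{j\}$. Then $h(a,c,c)=a$ and $h(c,b,c)=b$. By Post's classification [10], such an operation generates $a\oplus b\oplus c$. We verify this directly.

Put $e_1:=h(a,b,c)$, $e_2:=h(a,c,b)$, $e_3:=h(b,c,a)$ and $z:=a\oplus b\oplus c$. If $a=b=c$, all the $e_l$ equal $z$. Otherwise two of them equal $z$, and the third equals $h(\neg z,\neg z,z)$. There are four possible values of $(h(1,1,0),h(0,0,1))$.

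- For $(0,1)$, we have $z=h(a,b,c)$.
- For $(1,1)$, we have $h(a,b,h(a,a,b))=a\wedge b$, and $z=e_1\wedge e_2$.
- For $(0,0)$, we have $h(a,b,h(a,a,b))=a\vee b$, and $z=e_1\vee e_2$.
- For $(1,0)$, the operation $h(a,b,h(a,b,c))$ is majority, and $z$ is the majority of $e_1,e_2,e_3$.

In each case every rule is closed under $a\oplus b\oplus c$, and is therefore affine. This contradicts type III. ∎
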